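# The dimension needed for benign overfitting of non-smooth networks under adversarial labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Gu (2023) proved that two-layer non-smooth networks, trained by gradient descent on a mixture with means $\pm\mu$, fit adversarially corrupted labels and still generalize. For $n$ samples they require input dimension $p\gtrsim n\|\mu\|^2+n^2\log n$, and they ask whether this can be relaxed. We determine the correct replacement for the quadratic term in the case of ReLU. If an $\eta$-fraction of the labels is flipped, ReLU and leaky ReLU networks of width $m$ overfit benignly as soon as
$$p\gtrsim n\|\mu\|^2+n\log(mn)+\eta^2\log(e/\eta)\,n^2 .$$
For ReLU the last term is optimal up to a constant factor: below it, an adversary can keep a correctly labeled training point misclassified forever. With one additional term, our upper bound covers all the activations of Xu and Gu and contains their theorem. We also show, for all these activations and a constant corruption rate, that nearly linear dimension suffices to reach any fixed training loss with the same test error bound.

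## 1 INTRODUCTION

A neural network can fit wrong labels and still predict well. Proofs of this *benign overfitting* outside the kernel regime usually rest on near orthogonality. Each training point must influence its own prediction more than all the other points together could, even if their influences had the same sign. For $n$ isotropic samples, this requires dimension of order $n^2$.

The requirement is hardest to remove for ReLU. A point that loses its active neurons may never regain them, so one must control every sample at every iteration. Xu and Gu (2023) did so in dimension $p\gtrsim n\|\mu\|^2+n^2\log n$. Their first open problem asks for a weaker condition, perhaps one involving only the number $mp$ of parameters.

We show that for ReLU the quadratic term is governed by the number of flipped labels. Under the standing assumptions of Section 2:

- In dimension $p\ll n^2$, benign overfitting withstands order $\sqrt{p/\log(n^2/p)}$ adversarial flips. The dimension may be as small as order $n\log n$.
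- A constant factor more flips can prevent interpolation forever, at every permitted width.
- Even with a constant fraction of flips, nearly linear dimension suffices to fit all but an arbitrarily small fixed fraction of the labels while generalizing.

### 1.1 Related Works

Chatterji and Long (2021) studied noisy mixtures for linear classifiers. Frei et al. (2022) treated smooth leaky networks, and Xu and Gu (2023) removed smoothness and leakiness. Near orthogonality is also assumed by Frei et al. (2023) for margin-maximizing leaky networks, by Kou et al. (2023) for convolutional ReLU networks, and by George et al. (2023) for ReLU networks with the hinge loss.

Two later works go beyond near orthogonality for leaky ReLU. Karhadkar et al. (2024) allow $p\gtrsim n$ for the hinge loss, with a strong signal and non-adaptive flips. Their bounds degenerate as the leak tends to zero. Hashimoto (2026) treats the exponential loss without label noise. Neither result covers ReLU.

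We borrow several ideas. Keeping the losses of all samples comparable is due to Chatterji and Long (2021) and Frei et al. (2022). Following the initially active neurons of the correct sign, and estimating the accumulated update of a neuron, are due to Xu and Gu (2023). Leave-one-out arguments were used for gradient descent by Ma et al. (2020) and for support vectors by Hsu et al. (2021). Robustness of contracting systems is classical (Lohmiller and Slotine, 1998). Choosing labels to flip by an inner product appears as a baseline in Jha et al. (2023).

The usual leave-one-out argument compares training with one auxiliary trajectory. Here the labels depend on the omitted sample, the gradient is discontinuous, and the horizon is infinite. We therefore construct a *set* that is independent of the omitted samples and traps the auxiliary trajectories of all permitted corruptions at all times. The main step is to show that this set has small Gaussian width.

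### 1.2 Basic Notations

The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $\beta,\gamma$ defined below. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1_S$ for the indicator vector of $S\subset[n]$, and $\Delta x(t)=x(t+1)-x(t)$. Vectors in $[-1,1]^B$ are extended by zero outside $B$. The Gaussian width of $\mathcal D\subset\mathbb R^n$ is $\mathsf w(\mathcal D)=\mathsf E\sup_{x\in\mathcal D}\langle\mathbf g,x\rangle$, where $\mathbf g\sim\mathcal N(0,I_n)$.

## 2 PROBLEM FORMULATION

The model and algorithm are those of Xu and Gu (2023). The network is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle).\tag{1}$$

**Activation.** We assume $\sigma(0)=0$ and, for some $\gamma\in(0,1]$,
$$\frac{\sigma(u)-\sigma(v)}{u-v}\in\begin{cases}[0,1]&\text{for all }u>v,\\ [\gamma,1]&\text{for }u>v\ge0.\end{cases}\tag{2}$$
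The gradient $\partial\sigma$ is a fixed measurable choice between the lower and upper derivatives.

Fix $\sigma_+\in[\gamma,1]$ and $\sigma_-,\kappa\in[0,1]$ such that all difference quotients on $[0,\infty)$ are within $\kappa$ of $\sigma_+$, and all those on $(-\infty,0]$ are within $\kappa$ of $\sigma_-$. One can always take $\kappa=1$. For ReLU and every leaky ReLU, one can take $\kappa=0$ and $\gamma=1$.

**Initialization.** The $a_j$ are independent uniform signs and are not trained. Independently, $w_j^{(0)}\sim\mathcal N(0,\omega_{\sf init}^2I_p)$.

**Data Model.** The samples are i.i.d., with $x_i=y_i^\star\mu+z_i$ and $y_i^\star$ a uniform sign. The noise $z_i$ is independent of $y_i^\star$, centered and isotropic, with logarithmic Sobolev constant at most $\beta$. The observed labels $y_i$ differ from $y_i^\star$ on a set $B$ with $|B|\le\eta n$.

**Training.** Let $\ell(u)=\log(1+e^{-u})$ and $g=-\ell'$. We run gradient descent with step size $\alpha>0$ on $\hat L(W)=\frac1n\sum_i\ell(y_if_W(x_i))$.

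**Generalization.** The test error is $p_{\sf err}(W)=\mathsf P(y^\star f_W(x)\le0)$ for a fresh sample.

**Assumption on Parameters.** Fix $\delta\in(0,1/2)$. For a sufficiently large $C=C(\beta,\gamma)$, we assume throughout that
$$n\ge C\log(m/\delta),\qquad m\ge C\log(n/\delta),\qquad 0<\eta\le1/C,\tag{3a}$$
$$p\ge Cn\big(\|\mu\|^2+\log(mn/\delta)\big),\tag{3b}$$
$$n\|\mu\|^4\ge Cp\log(2+n^2/p),\tag{3c}$$
$$\alpha\le\sqrt n/p,\qquad0<\omega_{\sf init}\le\alpha/\sqrt{mn}.\tag{3d}$$

## 3 MAIN RESULTS

**Theorem 3.1 (Benign overfitting).** *Assume (2), (3) and*
$$p\ge Cn^2\big(\eta^2\log(e/\eta)+\kappa^2\big).\tag{4}$$
*With probability at least $1-\delta$, the following hold simultaneously for every set $B$ of at most $\eta n$ flips and every $t\ge1$.*

1. *(Perfect fitting) We have*
$$\max_{i\in[n]}\ell\big(y_if_{W^{(t)}}(x_i)\big)\le\frac{Cn}{\alpha pt}.\tag{5}$$
*In particular, all labels are fitted once $t\ge2Cn/(\alpha p)$.*

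2. *(Generalization) We have*
$$p_{\sf err}(W^{(t)})\le\exp\Big(-\frac{n\|\mu\|^4}{Cp}\Big).\tag{6}$$

**Theorem 3.2 (Matching lower bound).** *Let $\sigma$ be ReLU and $z_i\sim\mathcal N(0,I_p)$. Assume (3) and*
$$p\le C^{-1}n^2\eta^2\log(e/\eta).\tag{7}$$
*Fix a training index $i$. An adversary who knows $\mu$ and the clean data, but not the initialization, can flip at most $\eta n$ other labels so that, with probability at least $1-\delta$,*
$$y_if_{W^{(t)}}(x_i)\le0\qquad\text{for every }t\ge1.$$

**Theorem 3.3 (Approximate fitting without (4)).** *Let $\epsilon\in(0,1/2)$. Assume (2), (3) and*
$$p\ge Cn\|\mu\|^2\epsilon^{-2}\log\frac{n}{\alpha p\epsilon}.\tag{8}$$
*There is a deterministic $t\le Cn/(\alpha p\epsilon)$ such that, with probability at least $1-\delta$, both $\hat L(W^{(t)})\le\epsilon$ and (6) hold for every set of at most $\eta n$ flips.*

### 3.1 Comparison with Previous Works

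The table omits constants. Both theorems assume (3a) and $p\gtrsim n\|\mu\|^2$.

| | Xu and Gu (2023) | Theorem 3.1 |
|---|---|---|
| Lower bound on $p$, (leaky) ReLU | $n^2\log(n/\delta)$ | $n\log(mn/\delta)+\eta^2\log(e/\eta)n^2$ |
| Lower bound on $p$, any activation | $n^2\log(n/\delta)$ | $n^2$ |
| Lower bound on $n\lVert\mu\rVert^4/p$ | $\log(mp/n\delta)$ | $\log(2+n^2/p)$ |
| Upper bound on $\alpha$ | $1/p^2$ | $\sqrt n/p$ |
| Upper bound on $\omega_{\sf init}$ | $\alpha/\sqrt{mp}$ | $\alpha/\sqrt{mn}$ |

Their hypotheses imply ours, and (5)–(6) imply their conclusions.

For example, let $m$ and $1/\delta$ be polynomial in $n$. Theorem 3.1 permits $p\asymp n\log n$, with $\|\mu\|^2\asymp\log n$ and order $\sqrt n$ flips. Theorem 3.2 shows that this number of flips is optimal in order for ReLU.

For constant $\eta$, Theorem 3.2 shows that exact fitting does need dimension of order $n^2$, so a condition such as $mp\gg n$ cannot suffice. Theorem 3.3 still applies at constant $\eta$. For fixed $\epsilon$ and $\alpha=\sqrt n/p$, it permits $p$ of order $n\log^3n$.

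## 4 ANALYSIS

Put
$$\lambda=\frac{\alpha p}n\le\frac1{\sqrt n},\qquad\theta=\frac{n\|\mu\|^2}p,\qquad\rho=\sqrt{\frac np}.$$
We choose a large constant $L$, a small constant $\zeta$, a large constant $M$, and finally $C$, in this order. Implied constants depend on none of them. By (3), enlarging $C$ makes each of
$$\lambda,\quad\eta,\quad\theta,\quad\rho\sqrt{\log(mn/\delta)},\quad\frac\rho\theta\sqrt{\log(2+n^2/p)}\tag{9}$$
smaller than any prescribed constant.

Let $X$ and $Z$ have columns $\bar x_i=y_i^\star x_i$ and $\bar z_i=y_i^\star z_i$. Define $G,N,E$ by
$$G=X^\top X/p=I+N,\qquad N=\frac\theta n\mathbf 1\mathbf 1^\top+E.\tag{10}$$

We measure the loss against a deterministic scale $q_t$, given by
$$q_0=\gamma^2/64,\qquad\tau_t=\lambda q_t,\qquad\Gamma_t=\sum_{t'<t}\tau_{t'},\qquad q_t=q_0e^{-\Gamma_t}.$$
Since $1/q_{t+1}\ge1/q_t+\lambda$, we have $q_t\le1/(\lambda t)$. Also $\Gamma_t\ge\lambda q_0$ for $t\ge1$.

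Let $\chi_i=y_iy_i^\star$. Suppressing the time index, define
$$v_{ij}=\sqrt m\,a_j\langle w_j,\bar x_i\rangle,\qquad F_i=y_if_W(x_i),\qquad\sigma'_{ij}=\partial\sigma(\langle w_j,x_i\rangle),$$
$$U_i=F_i+\log q_t,\qquad h_i=\frac{g(F_i)}{q_t}=\frac1{q_t+e^{U_i}},\qquad b_{ij}=\chi_i\sigma'_{ij}h_i.$$
Note that $|F_i|\le\max_j|v_{ij}|$. The vectors $v_j=(v_{ij})_i$ and $b_j=(b_{ij})_i$ satisfy
$$\Delta v_j(t)=\tau_tGb_j(t)+\pi_j(t),\tag{11}$$
$$\Delta F_i(t)=\frac{\chi_i}m\sum_j\xi_{ij}(t)\,\Delta v_{ij}(t).\tag{12}$$
Here $\xi_{ij}\in[0,1]$ is the difference quotient of $\sigma$ between consecutive preactivations, or $\sigma'_{ij}$ if they coincide.

For gradient descent on these $n$ samples, $\pi_j=0$. In the lower bound, $\pi_j$ will be the contribution of one extra sample. Call $\pi$ *admissible up to time $t$* if, for all $j$ and $0\le t_1<t_2\le t$,
$$\sum_{t_1\le t'<t_2}\|\pi_j(t')\|\le\zeta\min\big(\Gamma_{t_2},\,1+\Gamma_{t_2}-\Gamma_{t_1}\big).\tag{13}$$

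### 4.1 Good Event

We measure interference between samples in the norm
$$\|x\|_*=\max_{\emptyset\ne S\subset[n]}\frac{|\mathbf 1_S^\top x|}{\phi(|S|)},\qquad\phi(s)=\zeta\sqrt s+\rho s\sqrt{\log(en/s)}.$$
It satisfies
$$\|x\|_\infty\le2\zeta\|x\|_*,\qquad\|x\|_*\le\|x\|/\zeta.\tag{14}$$
The function $s^2\log(en/s)$ increases on $(0,n]$. Let $r$ and $\bar r$ be the largest integers in $[n]$ at which it is at most $\zeta^2p$ and $p/\theta$, respectively. Then $1\le r\le\bar r$.

**Proposition 4.1.** *If $\|x\|_*\le1$, at most $r$ coordinates satisfy $x_i\le-\zeta\theta$.*

*Proof.* Suppose $r<n$ and put $s=r+1$. Then $sn\ge s^2\log(en/s)>\zeta^2p$. Hence $\zeta<\rho\sqrt s$, and (9) gives
$$\phi(s)\le2\rho s\sqrt{\log\big(en^2/(\zeta^2p)\big)}<\zeta\theta s.$$
So there cannot be $s$ such coordinates. □

**Lemma 4.1.** *The following statements hold on an event $\mathcal E_0$ of probability at least $1-\delta/4$.*

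1. *Each sign occurs at least $m/3$ times among the $a_j$.*
2. *$\|E\|\lesssim\rho$ and $\|Z^\top\mu\|\lesssim\sqrt n\|\mu\|$. Hence $\|N\|\le2\theta$ and $\|X\|^2\le2p$.*
3. *For every $i$ and each sign $y$, at least $m/8$ neurons have $a_j=y$ and $\langle w_j^{(0)},x_i\rangle>0$. For every $j$, at least $n/12$ samples have $y_i^\star=a_j$ and $\langle w_j^{(0)},x_i\rangle>0$.*
4. *For every $j$, $\|v_j(0)\|_*\lesssim\lambda$ and $\sqrt m\big(\|w_j^{(0)}\|+|\langle w_j^{(0)},\mu\rangle|\big)\lesssim\lambda\rho$.*

Let $\mathcal F_S$ be generated by the initialization, the true labels, and all noise vectors other than $(z_i)_{i\in S}$.

**Lemma 4.2 (Decoupling).** *For each nonempty $S\subset[n]$, let $\mathcal D_S\subset\mathbb R^n$ be an $\mathcal F_S$-measurable set of vectors with entries $O(1)$, such that $\mathsf w(\mathcal D_S)\lesssim\zeta\sqrt p$. On $\mathcal E_0$, outside an event of probability at most $\delta/(10m)$, all such $S$ and all $b\in\mathbb R^n$ satisfy*
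$$|\mathbf 1_S^\top Eb|\lesssim\phi(|S|)\Big(1+\frac{\operatorname{dist}(b,\mathcal D_S)}{\sqrt{|S|}}\Big).$$

Both lemmas are proved in Appendix A.

### 4.2 Surviving Neurons and Margins

Set
$$R_0=1+\log(1/q_0),\qquad R=R_0+2,\qquad h_-=\frac1{1+e^R},\qquad h_+=e^R.$$
If $|U_i|\le R$, then $h_i\in[h_-,h_+]$. A pair $(i,j)$ is *active* if $\langle w_j,x_i\rangle>0$. It is *seeded* if $a_j=y_i$ and it is active at time $0$. Write
$$o_{ij}(t)=\tau_t(Nb_j(t))_i+\pi_{ij}(t),$$
so that $\Delta v_{ij}=\tau_tb_{ij}+o_{ij}$.

**Lemma 4.3.** *Assume $\mathcal E_0$ and fix $i,t$. Call $(i,j)$ quiet if $\sum_{t'<t_2}|o_{ij}(t')|\le\gamma h_-\Gamma_{t_2}$ for all $t_2\le t$. Suppose that at least $m/16$ pairs $(i,j)$ are seeded and quiet, and that*
$$\frac1m\sum_j\sum_{t_1\le t'<t_2}|o_{ij}(t')|\le\tfrac12(1+\Gamma_{t_2}-\Gamma_{t_1})\qquad(t_1<t_2\le t).\tag{15}$$
*Then at all times up to $t$, every seeded quiet pair $(i,j)$ is active and $|U_i|\le R$.*

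*Proof.* We use induction on $t$. At time $0$, Lemma 4.1(4) gives $|F_i|\le1$, so $|U_i|\le R_0$.

For a seeded quiet pair, $\sqrt m\langle w_j,x_i\rangle=\chi_iv_{ij}$, and $\chi_ib_{ij}\ge\gamma h_-$ before time $t$. Therefore $\chi_iv_{ij}(t)\ge\chi_iv_{ij}(0)>0$.

For $t'<t$, (12) now gives
$$\Delta U_i=\tau_{t'}(\nu_ih_i-1)+\frac{\chi_i}m\sum_j\xi_{ij}o_{ij},\qquad\nu_i=\frac1m\sum_j\xi_{ij}\sigma'_{ij}\in[\gamma^2/16,1].$$
In particular $|\Delta U_i|\le1$. If $U_i>R_0$, then $\nu_ih_i\le1/2$. If $U_i<-R_0$, then $h_i\ge1/(2q_0)$ and $\nu_ih_i\ge2$.

Suppose $U_i(t)>R_0$, and let $t_1-1$ be the last earlier time with $U_i\le R_0$. By (15),
$$U_i(t)\le R_0+1-\tfrac12(\Gamma_t-\Gamma_{t_1})+\tfrac12(1+\Gamma_t-\Gamma_{t_1})\le R.$$
The case $U_i(t)<-R_0$ is symmetric. □

### 4.3 A Trap of Small Gaussian Width

In this subsection assume $\kappa n\le\zeta\sqrt p$. Let $A_{ij}=\sigma_+$ if $a_j=y_i^\star$, and $A_{ij}=\sigma_-$ otherwise. Put $A_j=\operatorname{diag}(A_{1j},\dots,A_{nj})$. If $v_{ij}>0$, then $|\sigma'_{ij}-A_{ij}|\le\kappa$. If $v_{ij}$ is also positive at the next step, then $|\xi_{ij}-A_{ij}|\le\kappa$.

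We treat departures from these slopes as arbitrary inputs to a contracting system. Define
$$\mathcal K_s=\{x:\|x\|_\infty\le1,\ \|x\|_1\le s\},\qquad\mathcal K=\mathcal K_r+\kappa[-1,1]^n.$$
The standard estimate for the sum of the $s$ largest $|\mathbf g_i|$ gives $\mathsf w(\mathcal K_s)\lesssim s\sqrt{\log(en/s)}$. Hence $\mathsf w(\mathcal K)\lesssim\zeta\sqrt p$ and $\mathsf w(\mathcal K_{\bar r})\lesssim\sqrt{p/\theta}$.

Let $\Pi$ clip each coordinate to $[-R,R]$. For $q\in[0,1]$, put $\psi_q(x)=1/(q+e^{\Pi x})$ coordinatewise. Let $N_S$ be $N$ with the rows and columns in $S$ set to zero. With $x_\circ=(\log q_0)\mathbf 1$ and $L_0=2(h_++1)$, define
$$D_q(x)=\frac1m\sum_jA_j^2\psi_q(x)-\mathbf 1-(x-\Pi x),$$
$$V_q^S(x)=D_q(x)+\frac1m\sum_jA_jN_SA_j\psi_q(x),$$
$$\mathcal U_S=L_0\mathcal K+\frac{L_0}m\sum_jA_jN_S(\mathcal K+\mathcal K_{\bar r})+[-1,1]\,V_0^S(x_\circ).$$
Sums of sets are Minkowski sums. None of these objects depends on $B$.

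**Lemma 4.4 (Trap).** *For each $S\subset[n]$, possibly empty, there is an $\mathcal F_S$-measurable set $\mathcal H_S\subset[0,h_+]^n$ with $\mathsf w(\mathcal H_S)\lesssim\zeta\sqrt p$, such that on $\mathcal E_0$:*

1. *The map $x\mapsto x+\tau_tV^S_{q_t}(x)$ is $(1-c_0\tau_t)$-Lipschitz, where $c_0=c_0(\gamma)>0$.*
2. *If $Y(1)=x_\circ$ and $\Delta Y(t)=\tau_t\big(V^S_{q_t}(Y(t))+u(t)\big)$ with arbitrary $u(t)\in\mathcal U_S$, then $\psi_{q_t}(Y(t))\in\mathcal H_S$ for all $t\ge1$.*

The proof is in Appendix B.

Let $b_j^\star$ be the value that $b_j(0)$ would have without flips. Its $i$-th entry depends only on sample $i$ and the initialization. Apply Lemma 4.2 to the following $m+3$ families:

- $\mathcal D_S=\mathcal K$;
- $\mathcal D_S=A_j\mathcal H_S$, for the two possible values of $A_j$;
- for each $j$, the singleton consisting of $b_j^\star$ with its entries in $S$ set to zero.

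Let $\mathcal E\subset\mathcal E_0$ be the event that all these conclusions hold. Then $\mathsf P(\mathcal E)\ge1-\delta/2$.

Call $B$ *tame* if
$$|B|\le\min(\eta n,\bar r)\quad\text{and}\quad\|Ed\|_*\lesssim1\ \text{ for all }d\in[-1,1]^B.$$

**Proposition 4.2.** *Assume that $\mathcal E$ holds, $B$ is tame, and $\pi$ is admissible up to time $t$. Then at time $t$, for every $j$:*

*(a) All seeded pairs are active, $\|U\|_\infty\le R$, $\|b_j\|_\infty\le h_+$, and $\mathbf 1^\top b_j\gtrsim n$.*

*(b) If $t\ge1$, at most $r$ indices $i\notin B$ have $v_{ij}\le0$.*

*(c) If $t\ge1$, then $b_j=A_j\tilde h+d_j+d_j'$. Here $d_j\in L_0\mathcal K$ vanishes on $B$, $d_j'\in[-L_0,L_0]^B$, and $\tilde h\in[h_-,h_+]^n$ satisfies*
$$\operatorname{dist}(\tilde h,\mathcal H_S)\lesssim1+\sqrt{|S|}\qquad\text{for all }S\subset[n].$$

*(d) $\|Eb_j\|_*\le L$.*

The proof is in Appendix C.

### 4.4 Generalization

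**Lemma 4.5.** *Assume $\mathcal E_0$, $\pi=0$ and $t\ge1$. If $\mathbf 1^\top b_j(t')\gtrsim n$ and $\|b_j(t')\|\lesssim\sqrt n$ for all $j$ and $t'<t$, then (6) holds.*

*Proof.* With $\bar b_j=\sum_{t'<t}\tau_{t'}b_j(t')$, we have
$$\sqrt m\,w_j^{(t)}=\sqrt m\,w_j^{(0)}+a_jX\bar b_j/p.$$
Lemma 4.1 and (9) give
$$\sqrt m\|w_j^{(t)}\|\lesssim\rho\Gamma_t,\qquad\sqrt m\,a_j\langle w_j^{(t)},\mu\rangle\ge\frac\theta n\mathbf 1^\top\bar b_j-O(\rho\Gamma_t)\gtrsim\theta\Gamma_t.$$
For either sign $y$, every neuron therefore contributes nonnegatively to $yf_{W^{(t)}}(y\mu)$. The neurons with $a_j=y$ give $yf_{W^{(t)}}(y\mu)\gtrsim\theta\Gamma_t$.

Adding noise $z$ changes the output by at most $m^{-1/2}\sum_j|\langle w_j^{(t)},z\rangle|$, which has subgaussian norm $O(\rho\Gamma_t)$. Thus $p_{\sf err}\le2\exp(-c\theta^2/\rho^2)$ for some $c=c(\beta,\gamma)>0$. Finally, $\theta^2/\rho^2=n\|\mu\|^4/p$, and (3c) absorbs the factor $2$. □

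## 5 PROOF OF MAIN RESULTS

*Proof of Theorem 3.1.* By (4), $\kappa n\le\zeta\sqrt p$ and $|B|\le r$. Thus $[-1,1]^B\subset\mathcal K$, and on $\mathcal E$ every permitted $B$ is tame. Proposition 4.2 with $\pi=0$ gives
$$\ell(F_i(t))\le e^{-F_i(t)}\le e^Rq_t\le\frac{e^R}{\lambda t},$$
which is (5). Lemma 4.5 gives (6). □

*Proof of Theorem 3.2.* Index the target by $0$ and the other samples by $1,\dots,n$, and put $\lambda=\alpha p/(n+1)$. This renaming of the sample size affects only constants. We apply Section 4 to the last $n$ samples, with $\kappa=0$, $\sigma_+=1$ and $\sigma_-=0$.

Write
$$G_0=X^\top\bar x_0/p,\qquad G_{00}=\|x_0\|^2/p,\qquad k_j(t)=\lambda g(F_0(t))\sigma'_{0j}(t)\in[0,\lambda].$$
Then
$$\pi_j=k_jG_0,\qquad\Delta v_{0j}=G_{00}k_j+\tau_t\langle G_0,b_j\rangle.\tag{16}$$
Besides $\mathcal E$, we impose several events below whose total failure probability is at most $\delta/2$. First, the estimates in Lemma 4.1(2),(4), applied to all $n+1$ samples, give
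$$G_{00}\in[\tfrac12,2],\qquad\|G_0\|\le3\theta,\qquad|\langle z_0,\mu\rangle|\lesssim\sqrt{\theta p},\qquad|v_{0j}(0)|\le\lambda.$$

**The attack.** Given sample $0$ and the true labels, the variables $Q_i=\langle\bar x_0,\bar z_i\rangle/\|x_0\|$ are independent standard Gaussians. Set
$$B=\{i\in[n]:y_i^\star=y_0^\star,\ T\le Q_i\le2T\},\qquad n_B=\mathsf E|B|.$$
Choose $T\ge M/\zeta$ so that $n_BT=M\sqrt p$. This is possible by continuity. Indeed, $n_BT\to0$ as $T\to\infty$, while $n_BT>M\sqrt p$ at $T=M/\zeta$ because (7) gives $p\le n^2/C$.

Gaussian tail estimates give $\log(en/n_B)\lesssim T^2$ and $n_B\le n/T^2$. Consequently
$$p/n\le n_B\le\zeta\sqrt p,\qquad n_B^2\log(en/n_B)\lesssim M^2p.$$
By (3b) and Chernoff's bound, we may assume $n_B/2\le|B|\le2n_B$. Then (7) and the smallness of $\theta$ give $|B|\le\min(\eta n,\bar r)$. The adversary flips $B$, or flips nothing in the exceptional case $|B|>\eta n$.

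The set $B\setminus S$ is $\mathcal F_S$-measurable. Apply Lemma 4.2 with $\mathcal D_S=[-1,1]^{B\setminus S}$, replaced by $\{0\}$ if $|B\setminus S|>2\zeta\sqrt p$. This shows that $B$ is tame. By the activation estimate in Appendix A, we may also assume that every neuron is initially active on at least a quarter of $B$.

For $i\in B$ we have $G_{0i}=\theta/n+(\langle\bar z_0,\mu\rangle+\|x_0\|Q_i)/p$, so
$$\frac T{2\sqrt p}\le G_{0i}\le\frac\theta n+\frac{3T}{\sqrt p}.\tag{17}$$

**The effect on the target.** The sets $\mathcal K$, $A_j\mathcal H_\emptyset$ and $\{b_j^\star\}$ do not depend on sample $0$. Moreover,
$$\langle G_0,b\rangle=\frac\theta n\mathbf 1^\top b+\frac{\langle\mu,Zb\rangle}p+\frac{\langle\bar z_0,Xb\rangle}p.$$
Apply inequality (21) of Appendix A to the last term, with $u^2=\log(100m/\delta)$. We may then assume $|\langle G_0,b\rangle|\lesssim1$ on all these sets.

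Suppose $\pi$ is admissible up to time $t$. Put $d_j'(0)=b_j(0)-b_j^\star$. By Proposition 4.2(c) with $S=\emptyset$, for all $t'\le t$,
$$\langle G_0,b_j(t')\rangle=O(1)+\sum_{i\in B}G_{0i}d'_{ij}(t').$$
Let $J=\{j:a_j=y_0^\star\}$. For $j\in J$ and $i\in B$, we have $A_{ij}=1$ and $b_{ij}\le0$. Hence $d'_{ij}(t')\le-h_-$ for $t'\ge1$. At time $0$ these entries are nonpositive, and at least a quarter of them are at most $-h_-$.

By (17), for large $M$ there is a constant $M_1\ge1/q_0$, independent of $C$, such that
$$\langle G_0,b_j(t')\rangle\le-4/q_0\quad(j\in J),\qquad|\langle G_0,b_j(t')\rangle|\le M_1\quad(j\in[m]).\tag{18}$$
For $j\in J$, (16) gives $v_{0j}(1)\le\lambda+2\lambda-4\lambda<0$. From then on $k_j=0$ and $v_{0j}$ decreases. All neurons of the correct sign are thus inactive on the target, and
$$F_0(t')\le0\qquad(1\le t'\le t+1).\tag{19}$$

**Admissibility at time $t+1$.** For $j\in J$, the sum of the $k_j$ is at most $\lambda$. For $j\notin J$, put $u=-v_{0j}=\sqrt m\langle w_j,x_0\rangle$. By (16) and (18),
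$$\Delta u(t')\le-k_j(t')/2+M_1\tau_{t'}\qquad(t'\le t).\tag{20}$$
In particular, $u(t')\le\lambda+M_1\Gamma_{t'}$.

We also have $u\le M_2$ for a constant $M_2$ depending only on $M_1$. While $q_{t'}>1/(4M_1)$, this follows from $\Gamma_{t'+1}\le1+\log(4M_1)$. Afterwards, if $u(t')>0$, then (19) gives $k_j(t')\ge\lambda/2$, so $u$ does not increase. If $u(t')\le0$, then $u(t'+1)\le M_1$.

Fix $t_1<t_2\le t+1$. Let $t_3$ be the last time in $[t_1,t_2)$ with $k_j>0$, if there is one. Then $u(t_3)\ge0$. Summing (20) over $[t_1,t_3)$ yields
$$\sum_{t_1\le t'<t_2}k_j(t')\le\lambda+2\min(M_2,\lambda+M_1\Gamma_{t_1})+2M_1(\Gamma_{t_2}-\Gamma_{t_1}).$$
Since $\lambda\le\Gamma_{t_2}/q_0$, the right side is at most a constant, independent of $C$, times the minimum in (13). Multiplying by $\|G_0\|\le3\theta$ proves (13) for large $C$.

Admissibility up to time $0$ is vacuous. By induction, (19) holds for all $t$. □

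*Proof of Theorem 3.3.* Work on $\mathcal E_0$. After rescaling $\epsilon$ by a constant, it suffices to take $\epsilon<q_0$ and prove $\hat L\lesssim\epsilon$. Let $t$ be the first time with $q_t\le\epsilon$, so that $t\le1+1/(\lambda\epsilon)$. Before time $t$, we have $\|b_j\|_\infty\le1/\epsilon$.

Define
$$H_{ij}=\sum_{t'<t}\frac{\tau_{t'}}{\min(1,\Gamma_{t'+1})}\,|(Nb_j(t'))_i|,\qquad H_i=\frac1m\sum_jH_{ij}.$$
The weights sum to at most $\Gamma_t+1+\log(\Gamma_t/\Gamma_1)\lesssim\log(1/(\lambda\epsilon))$. Since $\|N\|\le2\theta$, (8) shows that $(H_i)_i$ and each $(H_{ij})_i$ have Euclidean norm $O(\epsilon\sqrt n/C)$.

Call a pair bad if $H_{ij}>\zeta$, and a sample bad if $H_i>\zeta/16$. At most $\zeta\epsilon^2n$ samples are bad, and each neuron belongs to at most $\zeta\epsilon^2n$ bad pairs. A good sample belongs to at most $m/16$ bad pairs. Also,
$$\sum_{t'<t_2}|o_{ij}(t')|\le H_{ij}\min(1,\Gamma_{t_2})\qquad(t_2\le t).$$
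Thus good pairs are quiet, and Lemma 4.3 applies to every good sample. Its loss at time $t$ is at most $e^R\epsilon$.

For a bad sample, (12) gives $F_i(t)\ge-1-H_i$, so its loss is at most $2+H_i$. Averaging proves $\hat L(W^{(t)})\lesssim\epsilon$.

Finally, before time $t$,
$$\|b_j\|^2\le(h_+^2+\zeta)n,\qquad\mathbf 1^\top b_j\ge\gamma h_-\big(\tfrac1{12}-\eta-2\zeta\big)n-h_+\eta n-\zeta\epsilon n\gtrsim n.$$
Lemma 4.5 gives (6). □

## 6 CONCLUSION

Under (3), the dimension that a ReLU network needs to overfit benignly against $\eta n$ adversarial flips is of order $\eta^2\log(e/\eta)n^2$. Approximate fitting needs much less.

Two questions remain. We do not know whether the term $\kappa^2n^2$ is necessary for activations such as ELU. Also, our attack uses the inputs, so it gives no lower bound for labels flipped at random.

## References

N. S. Chatterji and P. M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

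S. Frei, N. S. Chatterji, and P. L. Bartlett. Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. *COLT*, 2022.

S. Frei, G. Vardi, P. L. Bartlett, and N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*, 2023.

E. George, M. Murray, W. Swartworth, and D. Needell. Training shallow ReLU networks on noisy data using hinge loss: When do we overfit and is it benign? *NeurIPS*, 2023.

I. Hashimoto. Directional convergence, benign overfitting of gradient descent in leaky ReLU two-layer neural networks. *ICLR*, 2026. arXiv:2505.16204.

D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

R. Jha, J. Hayase, and S. Oh. Label poisoning is all you need. *NeurIPS*, 2023.

K. Karhadkar, E. George, M. Murray, G. Montúfar, and D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. *NeurIPS*, 2024.

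Y. Kou, Z. Chen, Y. Chen, and Q. Gu. Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145, 2023.

W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 1998.

C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 2020.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Xu and Y. Gu. Benign overfitting of non-smooth neural networks beyond lazy training. *AISTATS*, 2023.

## A PROOF OF LEMMAS 4.1 AND 4.2

We use three known facts.

- The noise has subgaussian norm $O(1)$ in every unit direction. For $p\ge Cn$, we have $\|Z^\top Z-pI\|\lesssim\sqrt{np}$ with probability at least $1-e^{-n}$ (Xu and Gu, 2023, Propositions B.1 and B.3).
- *Sudakov–Fernique inequality.* If the increments of one centered Gaussian process are bounded in $L^2$ by those of another, then its expected supremum is no larger (Vershynin, 2018, Section 7.2). In particular, a $K$-Lipschitz map multiplies Gaussian width by at most $K$.
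- *Talagrand's comparison inequality.* Let $\Psi$ be a random linear functional such that $\Psi(b)$ has subgaussian norm at most $K\|b\|$ for all $b$. For a fixed set $\mathcal D$, with probability at least $1-2e^{-u^2}$,
$$\sup_{b\in\mathcal D}|\Psi(b)|\lesssim K\Big(\mathsf w(\mathcal D)+u\sup_{b\in\mathcal D}\|b\|\Big)\tag{21}$$
(Vershynin, 2018, Section 8.6).

Set $u_s^2=2s\log(en/s)+\log(100m/\delta)$. Then
$$\sum_{S\ne\emptyset}2e^{-u_{|S|}^2}\le\frac\delta{50m},\qquad\rho\sqrt s\,u_s\lesssim\phi(s).\tag{22}$$

*Proof of Lemma 4.1.* Hoeffding's inequality gives part 1 and the first statement of part 3. It also shows that each true class has at least $n/3$ samples.

Bernstein's inequality gives $\|Z^\top\mu\|\lesssim\sqrt n\|\mu\|$ with probability at least $1-e^{-n}$. Part 2 then follows from
$$pE=Z^\top Z-pI+\mathbf 1\mu^\top Z+Z^\top\mu\mathbf 1^\top.$$

For the *activation estimate*, condition on data satisfying part 2 and fix $s$ samples. The initial preactivations of one neuron on these samples, divided by $\omega_{\sf init}\sqrt p$, form a centered Gaussian vector with covariance eigenvalues in $[1-2\theta,1+2\theta]$. Its density is at most $\big(\frac{1+2\theta}{1-2\theta}\big)^{s/2}$ times that of $\mathcal N(0,(1+2\theta)I)$. By Hoeffding's inequality, the probability that fewer than $s/4$ entries are positive is at most
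$$\Big(\frac{1+2\theta}{1-2\theta}\Big)^{s/2}e^{-s/8}\le e^{-s/16}.$$
Applying this to the two true classes proves the rest of part 3.

Given the data and the $a_j$, the variable $\mathbf 1_S^\top v_j(0)$ is centered Gaussian with standard deviation at most $\omega_{\sf init}\sqrt{2mp|S|}\lesssim\lambda\rho\sqrt{|S|}$. By (22), $\|v_j(0)\|_*\lesssim\lambda$ for all $j$, outside an event of probability $\delta/50$. The rest of part 4 follows from (3d) and the Gaussian bounds
$$\|w_j^{(0)}\|\le2\omega_{\sf init}\sqrt p,\qquad|\langle w_j^{(0)},\mu\rangle|\le\omega_{\sf init}\sqrt n\|\mu\|.$$
Apart from the $\delta/50$ above, the failure probabilities sum to $O(ne^{-cm}+me^{-cn})$ for an absolute $c>0$. By (3a), this is at most $\delta/50$. □

*Proof of Lemma 4.2.* Let $s=|S|$ and first take $b\in\mathcal D_S$. Write $b=b_S+b_{S^c}$. On $\mathcal E_0$ we have $|\mathbf 1_S^\top Eb_S|\lesssim\rho s$. Moreover,
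$$\mathbf 1_S^\top Eb_{S^c}=\frac1p\langle Z\mathbf 1_S,Xb_{S^c}\rangle+\frac sp\langle\mu,Zb_{S^c}\rangle.$$
The last term is $O(sn\|\mu\|/p)=O(\rho s)$.

Condition on $\mathcal F_S$, and suppose that the columns of $X$ outside $S$ form a matrix of norm at most $\sqrt{2p}$. This event is $\mathcal F_S$-measurable and contains $\mathcal E_0$. The vector $Z\mathbf 1_S$ is a sum of $s$ independent centered subgaussian vectors. Hence (21) applies to the first term with $K\lesssim\sqrt{s/p}$ and $u=u_s$. It bounds that term, uniformly on $\mathcal D_S$, by
$$O(\zeta\sqrt s+\rho\sqrt s\,u_s)=O(\phi(s)).$$
Take a union bound using (22). For a general $b$, the additional error is at most $\sqrt s\,\|E\|\operatorname{dist}(b,\mathcal D_S)$. □

## B PROOF OF LEMMA 4.4

Suppose that $\|N_S\|\le2\theta$ and Lemma 4.1(1) holds. This event is $\mathcal F_S$-measurable and contains $\mathcal E_0$. Outside it, set $\mathcal H_S=\{0\}$.

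**Contraction.** The diagonal entries of $\frac1m\sum_jA_j^2$ lie in $[\gamma^2/3,1]$. On $[-R,R]$, the derivative of $\psi_q$ lies in $[-e^R,-e^{-R}h_-^2]$. Hence $D_q$ acts coordinatewise with all slopes in $[-h_+,-2c_0]$, for some $c_0=c_0(\gamma)>0$.

The map $V_q^S-D_q$ is $2\theta h_+$-Lipschitz, and $2\theta h_+\le c_0$. Therefore $x\mapsto x+\tau V_q^S(x)$ is $(1-c_0\tau)$-Lipschitz whenever $0\le\tau\le\tau_*:=1/h_+$. Since $\tau_t\le\tau_*$, this proves part 1.

**The invariant set.** Put $\Phi(x,q)=x+\tau_*V_q^S(x)$ and define
$$\mathcal C_0=\{x_\circ\},\qquad\mathcal C_{l+1}=\operatorname{conv}\Phi(\mathcal C_l\times[0,1])+\tau_*\mathcal U_S.$$
Because $-V_0^S(x_\circ)\in\mathcal U_S$, we have $\mathcal C_0\subset\mathcal C_1$. The sets therefore increase, and their union $\mathcal C$ is convex.

Let $x\in\mathcal C$, $q\in[0,1]$ and $u\in\mathcal U_S$. The point $x+\tau(V_q^S(x)+u)$ lies in $\mathcal C$ for $\tau=0$ and $\tau=\tau_*$, hence for every $\tau$ in between. Thus part 2 holds with
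$$\mathcal H_S=\{\psi_q(x):x\in\mathcal C,\ q\in[0,1]\}.$$

**Its width.** Gaussian width is additive under Minkowski sums and unchanged by taking convex hulls. In particular,
$$\mathsf w(\mathcal U_S)\lesssim\zeta\sqrt p+\theta\sqrt{p/\theta}+\sqrt n\lesssim\zeta\sqrt p.$$
Put $c_1=c_0\tau_*$. Since $|\partial_q\psi_q|\le h_+^2$,
$$\|\Phi(x,q)-\Phi(x',q')\|\le(1-c_1)\|x-x'\|+O(\sqrt n)\,|q-q'|.$$
Convexity of the square gives
$$\|\Phi(x,q)-\Phi(x',q')\|^2\le(1-c_1)\|x-x'\|^2+O(n)\,|q-q'|^2.$$
Compare $\langle\mathbf g,\Phi(x,q)\rangle$ with $\sqrt{1-c_1}\langle\mathbf g,x\rangle+O(\sqrt n)\,g'q$, where $g'$ is an independent standard Gaussian. The Sudakov–Fernique inequality yields
$$\mathsf w(\mathcal C_{l+1})\le\sqrt{1-c_1}\;\mathsf w(\mathcal C_l)+O(\sqrt n)+\tau_*\mathsf w(\mathcal U_S).$$
Summing the geometric series and using monotone convergence, we get $\mathsf w(\mathcal C)\lesssim\zeta\sqrt p$. The same comparison for $(x,q)\mapsto\psi_q(x)$ gives $\mathsf w(\mathcal H_S)\lesssim\mathsf w(\mathcal C)+\sqrt n\lesssim\zeta\sqrt p$. □

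## C PROOF OF PROPOSITION 4.2

We use induction on $t$. At all earlier times, (a), (d) and (14) give
$$\|Nb_j\|_\infty\le\theta h_++2\zeta L\le3\zeta L\le1.\tag{23}$$

**Part (a).** By (13) and (23), for small $\zeta$ all pairs are quiet and (15) holds. Lemma 4.3 gives the first three claims. Clean samples have $b_{ij}\ge0$, and clean seeded pairs have $b_{ij}\ge\gamma h_-$. Therefore
$$\mathbf 1^\top b_j\ge\gamma h_-(1/12-\eta)n-h_+\eta n\gtrsim n.$$

**Part (b).** With $\bar b_j=\sum_{t'<t}\tau_{t'}b_j(t')$, summing (11) gives
$$v_j(t)=\bar b_j+\frac\theta n(\mathbf 1^\top\bar b_j)\mathbf 1+\Big[v_j(0)+E\bar b_j+\sum_{t'<t}\pi_j(t')\Big].$$
The first vector is nonnegative outside $B$. Every entry of the second is $\gtrsim\theta\Gamma_t$. By Lemma 4.1(4), (13), (14) and the induction hypothesis, the bracket has $*$-norm $O(L\Gamma_t)$. Proposition 4.1 shows that all but $r$ of its entries exceed $-O(L\zeta\theta\Gamma_t)$. For small $\zeta$, this proves (b).

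**Part (c).** We first replace the margins of the flipped samples by auxiliary variables. For $i\notin B$, let $\tilde U_i=U_i$ and set
$$e_i=\frac1m\sum_j\Big[(\xi_{ij}\sigma'_{ij}-A_{ij}^2)h_i+(\xi_{ij}-A_{ij})(Nb_j)_i\Big],\qquad\bar\pi_i=\frac1m\sum_j\xi_{ij}\pi_{ij}.$$
For $i\in B$, set $e_i=\bar\pi_i=0$ and $\tilde U_i(1)=\log q_0$. For $1\le t'<t$, consider
$$\Delta\tilde U=\tau_{t'}\Big[D_{q_{t'}}(\tilde U)+\frac1m\sum_jA_jNb_j+e\Big]+\bar\pi.\tag{24}$$
Outside $B$, this identity follows from (11), (12) and $|U_i|\le R$. On $B$, we take it as the definition of $\tilde U$.

Apply (b) at times $t'$ and $t'+1$, together with (23). The $j$-th summand defining $e$ has entries at most $\kappa(2h_++1)$ in absolute value, except on at most $2r$ coordinates, where they are at most $h_++1$. By convexity, $e\in L_0\mathcal K$.

At each time $1\le t'\le t$, put $\tilde h=\psi_{q_{t'}}(\tilde U)$. Let $d_j$ and $d_j'$ be the parts of $b_j-A_j\tilde h$ outside and inside $B$. Since $\tilde h=h$ outside $B$, (b) gives $d_j\in L_0\mathcal K$. Also $d_j'\in[-L_0,L_0]^B\subset L_0\mathcal K_{\bar r}$.

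Now fix $S$ and put $s=|S|$. The bracket in (24) equals
$$V_{q_{t'}}^S(\tilde U)+u+\frac1m\sum_jA_j(N-N_S)b_j,$$
where
$$u=e+\frac1m\sum_jA_jN_S(d_j+d_j')\in\mathcal U_S.$$
By (23),
$$\|(N-N_S)b_j\|\le\|(Nb_j)_S\|+\|N\|\,\|(b_j)_S\|\lesssim\sqrt s.$$

Let $Y$ be the sequence of Lemma 4.4(2) driven by these inputs $u$. The inputs may depend on the samples in $S$, because that lemma holds for all input sequences. Since $|F_i(1)|\le\max_j|v_{ij}(1)|\lesssim\lambda$, we have $\|\tilde U(1)-Y(1)\|\lesssim\lambda\sqrt n\le1$. Lemma 4.4(1) then gives
$$\|\tilde U(t)-Y(t)\|\lesssim1+\sum_{1\le t'<t}e^{-c_0(\Gamma_t-\Gamma_{t'+1})}\big(\tau_{t'}\sqrt s+\|\bar\pi(t')\|\big).$$
Group the terms by the integer part of $\Gamma_t-\Gamma_{t'+1}$. Within each group, the $\tau_{t'}$ sum to at most $2$, and by (13) the $\|\bar\pi(t')\|$ sum to at most $3\zeta$. The right side is therefore $O(1+\sqrt s)$. Since $\psi_{q_t}$ is $h_+$-Lipschitz and $\psi_{q_t}(Y(t))\in\mathcal H_S$, this proves (c).

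**Part (d).** At $t=0$, the vector $b_j(0)-b_j^\star$ is supported on $B$ and has entries $O(1)$. The event $\mathcal E$ and tameness give $\|Eb_j(0)\|_*\lesssim1$.

For $t\ge1$ and nonempty $S$, part (c), the event $\mathcal E$ and tameness give
$$|\mathbf 1_S^\top Eb_j|\le|\mathbf 1_S^\top EA_j\tilde h|+|\mathbf 1_S^\top Ed_j|+|\mathbf 1_S^\top Ed_j'|\lesssim\phi(|S|).$$
In part (c), we used (23) only in the form $\|Nb_j\|_\infty\le1$. The implied constants in these two bounds therefore do not depend on $L$ or $\zeta$. Choosing $L\ge1$ larger than both completes the induction. □
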